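# Optimal Lower Bounds for Boosting with Explicit Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a boosting game with $n$ examples, the gap is the value lost by restricting the game matrix to its best $t$ columns. Nie, Warmuth, Vishwanathan and Zhang gave an explicit game, built from the Hadamard matrix, with gap at least $1/\sqrt{2t}$. The worst-case order is $\sqrt{\log(n/t)/t}$, but over the full range of $t$ this order was known only through existence proofs. For each $n=2^k\ge16$ we construct one sign matrix, with entries computable deterministically in time polylogarithmic in $n$, whose game attains this order for all $\log n\le t\le n/2$. It also attains the best possible leading constant as $n/t\to\infty$: for $\log n\ll t\ll n$ its gap is $(1+o(1))\sqrt{2\ln(n/t)/t}$. The matrix is assembled from Hadamard blocks along expander walks, and we do not require its rows to be orthogonal.

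## 1. The value gap of a boosting game

A boosting algorithm collects one weak hypothesis per iteration and returns a convex combination of them. Following Freund and Schapire (1997), describe the problem by a matrix $\mathbf U$ with entries in $[-1,1]$, with a row for each example and a column for each hypothesis. Its value is the best minimum margin,

$$\mathrm{val}(\mathbf U)=\max_{\mathbf w}\min_r\,[\mathbf U\mathbf w]_r ,$$

where $\mathbf w$ ranges over probability vectors. After $t$ iterations, every algorithm falls short of this value by at least

$$\mathrm{gap}_t(\mathbf U)=\mathrm{val}(\mathbf U)-\max_{\mathbf U_t}\mathrm{val}(\mathbf U_t),$$

where $\mathbf U_t$ ranges over the sub-matrices with at most $t$ columns.

Like Nie et al. (2013), we use the doubled game $\left[\begin{smallmatrix}\mathbf U\\-\mathbf U\end{smallmatrix}\right]$. Write $\mathrm{val}_D(\mathbf U)$ for its value and $\Gamma_t(\mathbf U)$ for its gap. Call a vector *$t$-sparse* if it has at most $t$ nonzero entries. When $\mathrm{val}_D(\mathbf U)=0$,

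$$\Gamma_t(\mathbf U)=\min\{\|\mathbf U\mathbf w\|_\infty:\ \mathbf w\text{ a $t$-sparse probability vector}\}.$$

Boosting algorithms achieve gap $O(\sqrt{\log n/t})$ on $n$ examples (Rätsch and Warmuth, 2005). Klein and Young (1999) matched this with random matrices for $\log n\le t\le n^\alpha$, $\alpha<1/2$. Nie et al. (2013) considered the explicit matrix $\hat{\mathbf H}$ obtained by deleting the all-ones row from the Sylvester Hadamard matrix of order $n=2^k$. Adapting an argument of Ben-Tal et al. (2001), they proved

$$\Gamma_t(\hat{\mathbf H})\ge 1/\sqrt{2t}\qquad(1\le t\le n/2).$$

Their first conjecture was that this gap is $\Omega(\sqrt{\log n/t})$ for $\log n\le t\le cn$. Their second was that $\hat{\mathbf H}$ has the largest gap among $(n-1)\times n$ sign matrices with $\mathrm{val}_D=0$.

Grønlund et al. (2019) refuted the first conjecture. They showed that every game has gap $O(\sqrt{\log(2+n/t)/t})$, and that games with a gap of this order exist for $\log n\le t\le cn$. Reis and Rothvoss (2022) treat other norms. These results leave the leading constant open, and their lower bounds are existence results.

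Less is known for explicit matrices. The rank bound of Alon (2009) shows that $\Gamma_t(\hat{\mathbf H})=\epsilon<1/2$ with $t\le n/2$ requires $t=\Omega(\log n/(\epsilon^2\log(1/\epsilon)))$. However, $\Gamma_t(\hat{\mathbf H})\le1/\sqrt t$ whenever $t\in[n^{2/3},n)$ is a power of four,[^1] so a different matrix is needed.

The closest construction we know is that of Rabani and Shpilka (2010). Their explicit nets for halfspaces give $(te^L)^{O(1)}$ sign vectors such that every vector in $\{\pm1\}^t$ has inner product $\Omega(\sqrt{Lt})$ with one of them, for $L\le t$. With a budget of $n$ rows, the polynomial overhead loses the leading constant and confines $t$ to a fixed fractional power of $n$. We reduce the number of vectors to $te^L$ and obtain the optimal constant.

[^1]: Let $t=4^j$, and take the uniform distribution on the points $(x,y,F(x,y))\in\mathbb F_2^k$, where $x,y\in\mathbb F_{2^j}$ and $F(x,y)$ consists of $k-2j\le j$ coordinates of $xy$. Every nonzero linear combination of these coordinates is bent (see Nyberg, 1991), so each nontrivial character has mean $0$ or $\pm2^{-j}$.

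## 2. Lower bounds with explicit matrices

For $x\in[0,1]$ let

$$\psi(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x)=\sup_{u\ge0}\,(ux-\ln\cosh u),$$

and define

$$\gamma(t,L)=\max\{x\in[0,1]:\ t\psi(x)\le L\}.$$

The expansion $\psi(x)=\sum_{j\ge1}x^{2j}/(2j(2j-1))$ gives

$$\frac{x^2}2\le\psi(x)\le\frac{x^2}2+\frac{x^4}4,\qquad \psi(ax)\le a^2\psi(x)\quad(0\le a\le1).\tag{1}$$

Hence $\min\{1,\sqrt{L/t}\}\le\gamma(t,L)\le\sqrt{2L/t}$, and $\gamma(t,L)\sim\sqrt{2L/t}$ as $L/t\to0$.

**Theorem 1** *There are absolute constants $c,C>0$ and, for every $n=2^k\ge16$, an $(n-1)\times n$ sign matrix $\mathbf G$ with $\mathrm{val}_D(\mathbf G)=0$ such that*

$$\Gamma_t(\mathbf G)\ge c\,\min\Big\{1,\sqrt{\tfrac{\ln(n/t)}{t}}\Big\}\qquad\text{for all }1\le t\le n/2,\tag{2}$$

$$\Gamma_t(\mathbf G)\ge\Big(1-\frac{C}{(\ln\ln(n/t))^{1/80}}\Big)\,\gamma\big(t,\ln(n/t)\big)\qquad\text{for all }1\le t\le n/4.\tag{3}$$

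*A deterministic algorithm computes any entry of $\mathbf G$ from $k$ and the two indices in time polynomial in $k$.*

Section 3 shows that (3) is optimal up to a factor $1+o(1)$ as $n/t\to\infty$. The error term decays very slowly, and we have not tried to optimize it.

The main step is the following statement about signed vectors. Throughout, $\delta_0>0$ is a sufficiently small absolute constant, and numerical inequalities use $\delta\le\delta_0$ without comment.

**Proposition 2** *Let $\delta\le\delta_0$ be a power of $1/2$, let $L\ge\exp(\delta^{-80})$ and $t\ge1$ be integers, and let $m$ be a power of four with $t\le m\le4t/\delta$. There is a list $\mathcal F$ of at most $te^{(1-\delta)L}$ vectors in $\{\pm1\}^m$ such that every $t$-sparse $\mathbf z\in\mathbb R^m$ satisfies*

$$\max_{\mathbf x\in\mathcal F}\langle\mathbf x,\mathbf z\rangle\ge(1-4\delta)\,\gamma(t,L)\,\|\mathbf z\|_1 .$$

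*The length of the list, and any entry of any member, can be computed deterministically in time polynomial in $L$ and $\log t$.*

We cut the coordinates into blocks and choose a vector for each block by an expander walk, a scheme used by Rabani and Shpilka (2010). Two further ideas remove the overhead.

First, we use only Hadamard rows within a block. These control second moments but not fourth moments, and four-wise independent signs would square the number of rows. A small auxiliary list deals with this: either it already contains a good vector, or the fourth moments are bounded.

Second, all groups of blocks share a single walk, and each group selects its own segment of that walk. Apart from the starting vertex, almost all bits of a row index are spent on these selections. This gives the sharp constant.

### 2.1 Expanders and blocks

We use the Margulis–Gabber–Galil graph (Gabber and Galil, 1981; Hoory et al., 2006, Theorem 8.2). Its vertex set is $\mathbb Z_q^2$, for any $q\ge1$. Its edges are given by eight permutations, the *generators*, which send $(x,y)$ to

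$$(x\pm2y,\,y),\quad(x\pm(2y+1),\,y),\quad(x,\,y\pm2x),\quad(x,\,y\pm(2x+1)).$$

Its random walk matrix $\mathbf A$ is symmetric and has norm at most $5\sqrt2/8<0.9$ on the vectors orthogonal to the constants. In particular, such a graph is available on any number of vertices that is a power of four.

We need two standard consequences. The first is a form of concentration on expanders (cf. Alon and Milman, 1985). Expectations over vertices are uniform.

**Lemma 3** *(a) If $\phi$ changes by at most $\tau$ along each edge, then $(\mathbb E(\phi-\mathbb E\phi)^4)^{1/4}\le4\tau$.*

*(b) Start a random walk at a uniform vertex and record $T$ vertices $i_1,\dots,i_T$ that are $s$ steps apart. For any vertex sets $S_1,\dots,S_T$, the probability that $i_p\in S_p$ for all $p$ is within $T(0.9)^s$ of its value for independent uniform vertices.*

**Proof** For a random edge $uv$ and any function $f$, the spectral gap gives $\mathrm{Var}f\le5\,\mathbb E(f(u)-f(v))^2$. Assume $\mathbb E\phi=0$. Then $\mathbb E\phi^2\le5\tau^2$ and

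$$\mathrm{Var}(\phi^2)\le5\tau^2\,\mathbb E(\phi(u)+\phi(v))^2\le100\tau^4.$$

So $\mathbb E\phi^4\le125\tau^4$, which proves (a).

The probability in (b) is $\mathbf e^\top\boldsymbol\Pi_T\mathbf A^s\cdots\mathbf A^s\boldsymbol\Pi_1\mathbf e$, where $\mathbf e$ is the constant unit vector and $\boldsymbol\Pi_p$ is the coordinate projection onto $S_p$. Replace the factors $\mathbf A^s$ by $\mathbf e\mathbf e^\top$ one at a time. All factors are contractions, so each replacement changes the value by at most $0.9^s$. ■

Fix the parameters of Proposition 2 and write $\gamma=\gamma(t,L)$. Let $h$ be the largest power of four not exceeding $\max\{1,\delta t/(2L)\}$. Cut the $m$ coordinates into $M=m/h$ consecutive *blocks* of length $h$. Then

$$h\le t,\qquad M\le 32L/\delta^2\le L/\delta^3,\qquad\text{and either }h=1\text{ or }h\gamma^2\le\delta.\tag{4}$$

Index the rows $\mathbf h_i$ of the Sylvester matrix of order $h$ by the vertices of the expander on $h$ vertices.

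For the analysis, fix a $t$-sparse $\mathbf z$ with $\|\mathbf z\|_1=1$. The lists below do not depend on $\mathbf z$. Let $\mathbf z_b$ be its restriction to block $b$, let $t_b$ be the number of nonzero entries of $\mathbf z_b$, and put

$$f_b(i)=|\langle\mathbf h_i,\mathbf z_b\rangle|,\qquad\sigma_b=(\mathbb Ef_b^2)^{1/2},\qquad\kappa_b=(\mathbb Ef_b^4)^{1/4}.$$

Orthogonality gives $\sigma_b=\|\mathbf z_b\|_2$, so

$$\sqrt{t_b}\,\sigma_b\ge\|\mathbf z_b\|_1.\tag{5}$$

### 2.2 A list for large fourth moments

Let $\Lambda=\lceil\delta L\rceil$. A member of the list $\mathcal F_1$ is described by a base vertex $v$, a default sign, and one word for each block. The words have total length at most $\Lambda$ and are of two kinds.

- A block with the empty word is filled with the default sign.
- A nonempty word is a sign $\varepsilon$ followed by zero or more generators. Its block is filled with $\varepsilon\mathbf h_i$, where $i$ is the vertex reached from $v$ by those generators.

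Write the words in order, each followed by a blank, and pad with blanks to length $M+\Lambda$. The resulting string has at most $\Lambda$ non-blank letters, each of ten possible kinds. We index the list by $v$, the default sign, and all strings with this last property, assigning the all-ones vector to malformed strings. By (4),

$$|\mathcal F_1|\le2h\Big(\frac{10e(M+\Lambda)}{\Lambda}\Big)^{\Lambda}\le2t\,(60\delta^{-4})^{2\delta L}\le te^{L/2}.\tag{6}$$

**Lemma 4** *If $\langle\mathbf x,\mathbf z\rangle<\gamma$ for all $\mathbf x\in\mathcal F_1$, then $\sum_b\kappa_b\le\delta^{-5}\gamma$.*

**Proof** Let $d$ be the graph distance. Consider a vertex $v$, a set $I$ of blocks, and vertices $i_b$ for $b\in I$. We have

$$\sum_{b\in I}(1+d(v,i_b))\le\Lambda\quad\Longrightarrow\quad\sum_{b\in I}f_b(i_b)<\gamma.\tag{7}$$

Indeed, some member of $\mathcal F_1$ collects $f_b(i_b)$ from each $b\in I$, and its default sign can be chosen so that the remaining blocks contribute a nonnegative total. Taking a single block and $v=i_b$ shows that $f_b(i)<\gamma$ for all $b$ and $i$.

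Put $\tau=2\gamma/\Lambda$ and

$$\phi_b(v)=\max\Big\{0,\ \max_i\big[f_b(i)-\tau(1+d(v,i))\big]\Big\}.$$

This function changes by at most $\tau$ along each edge, and $f_b\le\phi_b+\tau$.

We claim that $\sum_b\phi_b(v)<\gamma$ for every $v$. Let $I=\{b:\phi_b(v)>0\}$. For $b\in I$ choose a maximizing vertex $i_b$ and set $c_b=1+d(v,i_b)$, so that

$$f_b(i_b)=\phi_b(v)+\tau c_b.$$

Since $f_b(i_b)<\gamma$, each $c_b$ is less than $\Lambda/2$. If $\sum_{b\in I}c_b>\Lambda$, then the $c_b$ over some subset of $I$ add up to a number in $[\Lambda/2,\Lambda]$. Over that subset the $f_b(i_b)$ add up to at least $\tau\Lambda/2=\gamma$, contradicting (7). So (7) applies to $I$ itself, and the claim follows.

Lemma 3(a) gives $\kappa_b\le\mathbb E\phi_b+5\tau$. Therefore

$$\sum_b\kappa_b\le\gamma+5\tau M\le(1+10\delta^{-4})\gamma\le\delta^{-5}\gamma.\qquad■$$

### 2.3 A list for bounded fourth moments

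Set $\eta=\delta^7$ and $B=\eta^{-11}$. The next lemma is a large deviation lower bound, proved by Cramér's change of measure. Its exponent is that of random signs, whatever the symmetric distributions are.

**Lemma 5** *Let $\xi_b$ be at most $B$ independent, symmetric, finitely valued random variables, with $L^2$ norms $\sigma_b$ and $L^4$ norms $\kappa_b$. Let $\alpha_b\in[0,1-\delta]$. With probability at least $\exp(-\sum_b\psi(\alpha_b)-2\eta B)$,*

$$|\xi_b|\le\kappa_b/\eta\ \text{ for all }b,\qquad\text{and}\qquad\sum_b\xi_b\ge\sum_b(\alpha_b\sigma_b-3\eta\kappa_b).$$

**Proof** We may discard variables that are identically zero. Let $P$ be the joint law. Let $P_b'$ be the law of $\xi_b$ conditioned on $|\xi_b|\le\kappa_b/\eta$, an event of probability at least $1-\eta^4$, and let $\rho_b^2$ be the second moment of $P'_b$. The excluded values contribute at most $\eta^2\kappa_b^2$ to $\sigma_b^2$, so $\rho_b\ge\sigma_b-\eta\kappa_b$.

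Define $Q_b$ to have density proportional to $e^{\theta_b\xi_b}$ with respect to $P_b'$. If $\rho_b<\eta\kappa_b$, take $\theta_b=0$. Otherwise choose $\theta_b\ge0$ so that $Q_b$ has mean $\alpha_b\rho_b$. This is possible because $P_b'$ is symmetric and its largest value is at least $\rho_b>\alpha_b\rho_b$. In both cases

$$\mathbb E_{Q_b}\xi_b\ge\alpha_b\sigma_b-2\eta\kappa_b.$$

In the second case, symmetry and Jensen's inequality for the even moments give $\mathbb E_{P_b'}e^{\theta_b\xi_b}\ge\cosh(\theta_b\rho_b)$. Hence

$$0\le\mathrm{KL}(Q_b\|P_b')\le\alpha_b\theta_b\rho_b-\ln\cosh(\theta_b\rho_b)\le\psi(\alpha_b).$$

Since $\ln\cosh u\ge u-\ln2$ and $\alpha_b\le1-\delta$, this also gives $\theta_b\rho_b\le1/\delta$. Thus in both cases $\mathrm{KL}(Q_b\|P'_b)\le\psi(\alpha_b)$, and $|\theta_b\xi_b|\le1/(\delta\eta^2)$ on the support of $Q_b$.

Let $Q=\prod_bQ_b$ and $Z=\ln(dQ/dP)$. On the support of $Q$, the variable $Z$ equals $\sum_b\theta_b\xi_b$ plus a constant. So

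$$\mathbb E_QZ\le\sum_b\psi(\alpha_b)+2\eta^4B,\qquad\mathrm{Var}_QZ\le B\delta^{-2}\eta^{-4}.$$

By Chebyshev's inequality,

$$Q(Z>\mathbb E_QZ+\eta B)\le\delta^{-2}\eta^{5}\le\eta^4/4.$$

Put $\bar\kappa=\sum_b\kappa_b$. Under $Q$, the sum $S=\sum_b\xi_b$ has variance at most $(\bar\kappa/\eta)^2$. Cantelli's inequality gives

$$Q(S\ge\mathbb E_QS-\eta\bar\kappa)\ge\frac{\eta^4}{1+\eta^4}\ge\frac{\eta^4}2.$$

So with $Q$-probability at least $\eta^4/4$, the event in the lemma holds together with $Z\le\mathbb E_QZ+\eta B$. Its $P$-probability is therefore at least

$$\frac{\eta^4}4\exp\Big(-\sum_b\psi(\alpha_b)-2\eta^4B-\eta B\Big)\ge\exp\Big(-\sum_b\psi(\alpha_b)-2\eta B\Big).\qquad■$$

Collect the blocks into $J=\lceil M/B\rceil$ consecutive *groups* $I_1,\dots,I_J$ of at most $B$ blocks each. By (4),

$$J\le\eta BJ\le\eta(M+B)\le2\delta^4L.\tag{8}$$

Let $T=B4^B$. A *seed* consists of $T$ signs, a starting vertex, and a sequence of $T^3$ generators. Record the position of the resulting walk after every $T^2$ steps. Index the signs and the recorded vertices as $\varepsilon_{a,p}$ and $i_{a,p}$, where $0\le a<4^B$ and $1\le p\le B$. For any group, *candidate $a$* is the sign vector that fills the $p$-th block of the group with $\varepsilon_{a,p}\mathbf h_{i_{a,p}}$.

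Fix an integer $\ell$ with $(1-4\delta)L\le\ell\ln2\le(1-3\delta)L$. A member of the list $\mathcal F_2$ is described by

- one seed, shared by all groups;
- a sign and a length $\ell_j\in\{0,\dots,2B\}$ for each group $j$;
- a string of $\ell$ bits.

The groups read the string in order. Group $j$ reads the next $\ell_j$ bits as an integer $a_j<2^{\ell_j}$, and is filled with candidate $a_j$ multiplied by the group's sign. If $\sum_j\ell_j>\ell$, the member is the all-ones vector.

There are at most $h16^{T^3}$ seeds. Since $B=\delta^{-77}$ and $L\ge\exp(\delta^{-80})$, we have $T^3\ln16\le e^{5B}\le\delta^2L$. Also $(4B+2)^J\le e^{\eta BJ}$. With (8) this gives

$$|\mathcal F_2|\le h\,16^{T^3}(4B+2)^J\,2^\ell\le te^{(1-2\delta)L}.\tag{9}$$

**Lemma 6** *If $\sum_b\kappa_b\le\delta^{-5}\gamma$, then some $\mathbf x\in\mathcal F_2$ has $\langle\mathbf x,\mathbf z\rangle\ge(1-4\delta)\gamma$.*

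**Proof** Put $g=(1-3\delta)\gamma$ and $\alpha_b=g\sqrt{t_b}$. Then

$$\alpha_b\le1-\delta,\qquad\psi(\alpha_b)\le(1+\delta)\,t_b\,\psi(g).$$

For $h=1$ this holds because $t_b\in\{0,1\}$. For $h>1$ it follows from (1), since $\alpha_b^2\le\delta$ by (4). Choose the lengths

$$\ell_j=\Big\lceil\frac{\sum_{b\in I_j}\psi(\alpha_b)+3\eta B}{\ln2}\Big\rceil .$$

As $\psi\le\ln2$, we have $\ell_j\le2B$. By (1) and (8),

$$\ln2\sum_j\ell_j\le(1+\delta)(1-3\delta)^2L+8\delta^4L\le(1-4\delta)L,$$

so $\sum_j\ell_j\le\ell$.

Take a uniformly random seed and fix a group $j$. Let $\xi_{a,b}$ be the contribution of block $b\in I_j$ to the inner product of candidate $a$ with $\mathbf z$.

Suppose first that the recorded vertices were independent and uniform. The $\xi_{a,b}$ would then be independent and symmetric, with norms $\sigma_b$ and $\kappa_b$. By Lemma 5 and (5), each candidate would satisfy

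$$|\xi_{a,b}|\le\kappa_b/\eta\ \ (b\in I_j),\qquad\sum_{b\in I_j}\xi_{a,b}\ge\sum_{b\in I_j}\big(g\|\mathbf z_b\|_1-3\eta\kappa_b\big)\tag{10}$$

with probability at least $2^{-\ell_j}e^{\eta B}$. So some $a<2^{\ell_j}$ would satisfy (10) with probability at least $1-\exp(-e^{\eta B})\ge1-\eta$.

To pass to the walk, divide $[-\kappa_b/\eta,\kappa_b/\eta]$ into $2\eta^{-2}$ intervals of length $\eta\kappa_b$. Label $\xi_{a,b}$ by the interval containing it, with one further label for values outside. If $\kappa_b=0$, use a single label. There are at most $(3\eta^{-2})^T$ label patterns. Once the signs are fixed, each pattern is an event of the form in Lemma 3(b). The laws of the pattern under the walk and under independent vertices therefore differ in total variation by at most

$$(3\eta^{-2})^T\,T\,(0.9)^{T^2}\le\eta.$$

Hence, with probability at least $1-2\eta$, the seed has the same pattern as some outcome in which a candidate $a<2^{\ell_j}$ satisfies (10). For that candidate, the two outcomes differ by at most $\eta\kappa_b$ in block $b$. So the nonnegative variable

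$$Y_j=\max_{a<2^{\ell_j}}\Big|\sum_{b\in I_j}\xi_{a,b}\Big|$$

satisfies

$$\mathbb EY_j\ge(1-2\eta)\sum_{b\in I_j}\big(g\|\mathbf z_b\|_1-4\eta\kappa_b\big).$$

Summing over the groups gives

$$\mathbb E\sum_jY_j\ge(1-2\eta)(1-3\delta-4\delta^2)\gamma\ge(1-4\delta)\gamma.$$

Some seed attains at least this average. For that seed, choosing the best candidate and sign in each group gives a member of $\mathcal F_2$ whose inner product with $\mathbf z$ is $\sum_jY_j$. ■

**Proof of Proposition 2** Let $\mathcal F$ be $\mathcal F_1$ followed by $\mathcal F_2$. The size bound follows from (6) and (9), and the inner product bound from Lemmas 4 and 6.

An index into $\mathcal F_2$ is decoded into a description by mixed-radix arithmetic. For $\mathcal F_1$ one also uses the usual numbering of subsets by binomial coefficients. Descriptions have length polynomial in $L$ and $\log t$. Given a description, an entry requires at most $\max\{\Lambda,T^3\}\le L$ expander steps and one entry of a Sylvester matrix, which is determined by an inner product modulo two. ■

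### 2.4 The game matrix

To obtain a game of value zero we make every row sum to zero, by pairing the columns and giving paired columns opposite signs.

**Lemma 7** *Let $\delta,L,t$ be as in Proposition 2, let $m$ be the power of four in $[t/\delta,4t/\delta)$, and let $n'$ be a multiple of $2m$. There is a list of at most $8^{1/\delta}te^{(1-\delta)L}$ vectors in $\{\pm1\}^{n'}$, each with sum zero, such that every $t$-sparse probability vector $\mathbf w$ has inner product at least $(1-6\delta)\gamma(t,L)$ with one of them. The length and the entries are computable in time polynomial in $L$ and $\log n'$.*

**Proof** Use the expander on $m$ vertices. Each sequence of $1/\delta$ generators defines a permutation $\pi$. For each such sequence and each $\mathbf x\in\mathcal F$, take the vector $(\mathbf x,-\mathbf x\circ\pi^{-1})$ of length $2m$ and repeat it periodically to length $n'$. Its sum is zero.

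Add up the entries of $\mathbf w$ within each residue class modulo $2m$, and write the result as $(\mathbf u,\mathbf u')$ with $\mathbf u,\mathbf u'\in\mathbb R^m$. The inner product of the vector above with $\mathbf w$ is $\langle\mathbf x,\mathbf z\rangle$, where $z_i=u_i-u'_{\pi(i)}$. This $\mathbf z$ is $t$-sparse, and

$$\|\mathbf z\|_1=1-2\sum_i\min\{u_i,u'_{\pi(i)}\}\ge1-2\sum_i\sqrt{u_iu'_{\pi(i)}}.$$

Taking square roots entrywise, the average of the last sum over the sequences is

$$\sqrt{\mathbf u}^{\top}\mathbf A^{1/\delta}\sqrt{\mathbf u'}\le\Big(\frac tm+0.9^{1/\delta}\Big)\sqrt{\|\mathbf u\|_1\|\mathbf u'\|_1}\le\delta.$$

Here the term $t/m$ bounds the contribution of the constant eigenvector, by sparsity and Cauchy–Schwarz. So some $\pi$ gives $\|\mathbf z\|_1\ge1-2\delta$, and Proposition 2 completes the proof. ■

**Proof of Theorem 1** Let $n'=3n/4$. We build a matrix with $n-1$ rows and $n'$ columns in which every row sums to zero, so that $\mathrm{val}_D=0$. Repeating its first $n/4$ columns gives $\mathbf G$ and changes neither the value nor the gaps.

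Let $\mathbf K$ be the Kronecker product of a fixed Hadamard matrix of order $12$, with first row all ones, and the Sylvester matrix of order $n/16$. Our first $n'-1$ rows form the matrix $\hat{\mathbf K}$ obtained by deleting the first row of $\mathbf K$. The argument of Nie et al. (2013) applies to these rows. For a $t$-sparse probability vector $\mathbf w$,

$$n'/t\le\|\mathbf K\mathbf w\|_2^2\le1+n'\|\hat{\mathbf K}\mathbf w\|_\infty^2.$$

Thus

$$\Gamma_t(\mathbf G)\ge\sqrt{1/t-1/n'}\ge1/\sqrt{3t}\qquad(t\le n/2).\tag{11}$$

The other $n/4$ rows handle the different scales of $t$. Let $j_0$ be a large absolute constant. For $j_0\le j\le k$, compute an integer $L_j\in[j\ln2-2,\ j\ln2]$ and a power $\delta_j$ of $1/2$ with

$$(\ln L_j)^{-1/80}\le\delta_j\le4(\ln L_j)^{-1/80}.$$

For $1\le i\le j$ put

$$t_{j,i}=\Big\lfloor\Big(1+\frac ij\Big)\frac n{2^{j+1}}\Big\rfloor\le\frac n{2^j}.$$

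Whenever $t_{j,i}\ge1$, include the list of Lemma 7 with parameters $\delta_j,L_j,t_{j,i}$. Its period $2m$ is a power of two smaller than $8n/(2^j\delta_j)\le n/4$, so it divides $n'$. Since $t_{j,i}e^{L_j}\le n$, the list has at most

$$n\,8^{1/\delta_j}e^{-\delta_jL_j}\le n/j^4$$

members. The total is at most $n\sum_{j\ge j_0}j^{-3}\le n/4$. Fill any unused rows with $(1,-1,1,-1,\dots)$. There are at most $k^2$ lists, each of computable length, so any entry of $\mathbf G$ can be computed in time polynomial in $k$.

Now let $t\le n/2^{j_0}$, $L=\ln(n/t)$ and $j=\lfloor\log_2(n/t)\rfloor$. Some $t'=t_{j,i}$ satisfies $t\le t'\le(1+1/j)t$, and $L\le L_j+3$. For $j_0$ large we have $1/j\le\delta_j$ and $\delta_jL\ge3$. By (1),

$$t'\,\psi\big((1-\delta_j)\gamma(t,L)\big)\le(1+1/j)(1-\delta_j)^2L\le(1-\delta_j)L\le L_j.$$

So $\gamma(t',L_j)\ge(1-\delta_j)\gamma(t,L)$. Every $t$-sparse vector is $t'$-sparse, and Lemma 7 yields

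$$\Gamma_t(\mathbf G)\ge(1-7\delta_j)\,\gamma(t,L).$$

This proves (2) and (3) for $t\le n/2^{j_0}$. For larger $t$ the ratio $n/t$ is bounded, so (2) follows from (11), and (3) is trivial once $C$ is large enough. ■

## 3. Optimality of the leading constant

To see that the constant in (3) cannot be raised, we need the upper bound of Grønlund et al. (2019) with its leading constant tracked. We include a proof to keep the paper self-contained. It combines two devices from discrepancy theory: freezing tight constraints (Lovett and Meka, 2015) and second-order analysis of a smoothed maximum (see Pesenti and Vladu, 2023).

**Proposition 8** *Let $\mathbf U$ have entries in $[-1,1]$ and $N\le2n$ rows, and let $L=\ln(n/t)$ exceed a sufficiently large absolute constant. Put $\gamma=\gamma(t,L)$ if $\mathrm{val}(\mathbf U)=0$, and $\gamma=\sqrt{2L/t}$ otherwise. Then*

$$\mathrm{gap}_t(\mathbf U)\le g:=\Big(1+\frac{2\ln L}{L}\Big)\gamma.$$

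**Proof** Let $\mathbf p$ be an optimal probability vector for $\mathbf U$.

Suppose first that $t\le L^2$, and average $t$ columns drawn independently from $\mathbf p$. By Hoeffding (1963), a given margin falls below $\mathrm{val}(\mathbf U)-g$ with probability at most $e^{-tg^2/2}$. If the value is zero we may assume $g<1$, and the bound improves to $e^{-t\psi(g)}$. In either case, using (1), the probability is at most $e^{-L}L^{-4}$. Since $N\le2L^2e^L$, a union bound finishes this case.

Now suppose $t>L^2$. By (1), $t\gamma^2/2\ge L-1$. Put

$$\beta=1-1/L,\qquad s=\lceil(1-4/L)t\rceil,\qquad\theta=\beta g.$$

Then $\beta sg^2/2\ge(1-6/L)(L+4\ln L)\ge L+2\ln L$.

Repeat each column $s$ times, and let $\mathbf v_r$ be the rows of the resulting matrix. Let $\mathbf y^0$ give weight $p_j$ to each copy of column $j$. Consider the polytope of vectors $\mathbf y$ with entries in $[0,1]$ and sum $s$ that satisfy $\langle\mathbf v_r,\mathbf y^0-\mathbf y\rangle\le sg$ for all $r$. It contains $\mathbf y^0$. Let $\mathbf y$ minimize over this polytope the function

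$$\Phi(\mathbf y)=\ln\sum_re^{\theta\langle\mathbf v_r,\mathbf y^0-\mathbf y\rangle}+\frac{\theta^2}{2\beta}\sum_jy_j(1-y_j).$$

All margins of $\mathbf y/s$ are at least $\mathrm{val}(\mathbf U)-g$, so it remains to bound its support.

If $f$ row constraints are tight, then

$$fe^{\theta sg}\le e^{\Phi(\mathbf y)}\le e^{\Phi(\mathbf y^0)}\le Ne^{\theta^2s/(2\beta)}.$$

Hence $f\le Ne^{-\beta sg^2/2}\le2t/L^2$.

Let $a$ entries of $\mathbf y$ lie strictly between $0$ and $1$. Consider the vectors $\mathbf z$ that are supported on these entries, have sum zero, and are orthogonal to the tight rows. They form a space of dimension at least $a-f-1$. Small steps along $\pm\mathbf z$ stay in the polytope, so the second derivative of $\Phi$ along $\mathbf z$ is nonnegative. This gives

$$\|\mathbf z\|_2^2\le\beta\sum_rd_r\langle\mathbf v_r,\mathbf z\rangle^2,$$

where $\mathbf d$ is the probability vector proportional to the exponentials in $\Phi$. Summing over an orthonormal basis of the space gives $a-f-1\le\beta a$, that is, $a\le L(f+1)$. The support of $\mathbf y$ therefore has size at most

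$$s+a\le(t-3t/L)+2t/L+L\le t.\qquad■$$

Theorem 1 and Proposition 8 combine as follows.

**Corollary 9** *Let $n$ range over powers of two. Uniformly in $t\ge1$ as $n/t\to\infty$,*

$$\Gamma_t(\mathbf G)=(1-o(1))\max_{\mathbf U}\Gamma_t(\mathbf U)=(1+o(1))\,\gamma\big(t,\ln(n/t)\big),$$

*where $\mathbf U$ ranges over the $(n-1)\times n$ sign matrices with $\mathrm{val}_D(\mathbf U)=0$. If also $t/\ln n\to\infty$, then*

$$\Gamma_t(\mathbf G)=(1+o(1))\sqrt{\frac{2\ln(n/t)}{t}}.$$

Thus for $t=o(n)$ the explicit matrix $\mathbf G$ has, asymptotically, the extremal property that Nie et al. (2013) conjectured for $\hat{\mathbf H}$. By (2), it also has gap $\Omega(\sqrt{\log n/t})$ for $\log n\le t\le n^{1-\epsilon}$ and any fixed $\epsilon>0$.

Our construction does not give a Hadamard matrix in general. Each group selects its candidate separately, so many pairs of rows agree on most coordinates. We leave the orthogonal version open.

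**Conjecture** *For $n=2^k$, a deterministic algorithm running in time polynomial in $n$ can output a Hadamard matrix of order $n$ with an all-ones first row whose remaining rows satisfy (2), for some absolute constant $c>0$.*
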